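# Bayes' Rule for Bounded Log-Likelihoods as the Time-One Map of an Autonomous Hamiltonian Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a Hamiltonian flow can carry out Bayesian inference exactly. In Matsubara's Hamiltonian system of negative log-likelihoods and probability measures, Bayes' rule is a unit Euler step, and the flow in general misses the posterior at time one. First, we construct a time-independent, continuously differentiable Hamiltonian whose flow takes the prior to the posterior in unit time. This holds for every prior and every bounded continuous negative log-likelihood on any Polish space. The forward flow is unique and global, and its action over unit time is the minimum free energy. The Hamiltonian is an explicit limit built from the iterative logarithm of $e^x-1$. Second, we prove two obstructions on finite parameter spaces, for time-independent Hamiltonians that make every state with constant likelihood an equilibrium. If such a Hamiltonian performs Bayes' rule in unit time, it is not real analytic at any of these equilibria when there are at least two parameter values. It is not a continuously differentiable saddle function when there are at least three. Both obstructions disappear if time dependence is allowed.

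## 1. Introduction

A prior $P$ on a parameter space $\Theta$ and a negative log-likelihood $f:\Theta\to\mathbb R$ determine the posterior

$$dP_*=Z^{-1}e^{-f}\,dP,\qquad Z=\int_\Theta e^{-f}\,dP .$$

Matsubara (2023) treats $f$ and $P$ as conjugate variables. The Hamiltonian there is the *minimum free energy*

$$H(f,P)=-\log Z-\int_\Theta f\,dP=-\operatorname{KL}(P,P_*). \tag{1}$$

It is *saddle*, that is, concave in $f$ and convex in $P$. Its Hamilton equations are

$$\dot f=f+Z^{-1}e^{-f},\qquad \dot P=P_*-P. \tag{2}$$

On finite spaces, Chirco, Malagò and Pistone (2022) studied the same cumulant Hamiltonian up to signs.

An Euler step of length one for (2) sends $P$ to $P_*$. The flow itself satisfies $P_1\ge e^{-1}P$, so it misses the posterior at time one whenever the data reduce the probability of some event by a factor larger than $e$. This suggests our question:

> Is there a time-independent Hamiltonian in the same variables whose flow takes every prior to its posterior in exactly one unit of time?

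General theory gives little reason to expect one. A generic diffeomorphism is not the time-one map of a vector field (Palis, 1974). For analytic symplectic maps near the identity, the standard interpolation theorem supplies an autonomous Hamiltonian only up to an exponentially small error (Benettin and Giorgilli, 1994).

We show that the answer is yes for bounded continuous $f$ on any Polish space. Consider the map

$$B(f,P)=(Ze^{f},P_*), \tag{3}$$

and write $(f^{(n)},P^{(n)})=B^n(f,P)$. Let $h(x)=x^2/2-x^3/12+\cdots$ be the smooth vector field on the line that generates $x\mapsto e^x-1$. Our Hamiltonian is

$$H_\star(f,P)=-\lim_{n\to\infty}\int_\Theta h\big(f^{(n)}-1\big)\,dP^{(n)}. \tag{4}$$

We prove that $H_\star$ is continuously differentiable, that it has a unique global forward flow, and that $P_1=P_*$. The minimum free energy (1) is the *action* of this flow over unit time.

The last statement connects to a question in information geometry. Divergences generate symplectic maps (Leok and Zhang, 2017), and relative entropy generates (3). Ciaglia et al. (2017a) suggested that relative entropy could be a Hamilton principal function, and verified this for the one-parameter family of exponential distributions. Ciaglia, Di Cosmo and Marmo (2017b) posed the general inverse problem and reviewed its solution for self-dual manifolds. Felice and Ay (2018) treated dually flat manifolds using explicitly time-dependent dynamics. Our result gives an autonomous solution, in Hamiltonian form, for relative entropy on the full space of probability measures, between measures with a bounded continuous log-density ratio.

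We also show that the limit (4) cannot be replaced by a formula with the good properties of (1). Take $\Theta$ finite, and require that nothing moves when the likelihood is constant. Then an exact autonomous Hamiltonian is never analytic if $|\Theta|\ge2$, and never a $C^1$ saddle function if $|\Theta|\ge3$. A time-dependent rescaling of (1) is exact, analytic and saddle.

Section 2 collects preliminaries. Section 3 states the results on $H_\star$, Section 4 states the obstructions, and Section 5 lists what remains open. The proofs are in the supplement.

## 2. Background

### 2.1. Notations and Terminologies

Let $\Theta$ be a Polish space. Let $M$ be the set of pairs $(f,P)$ with $f$ bounded and continuous and $P$ a Borel probability measure. We use the uniform norm for $f$ and the total variation norm for $P$, and write $\langle f,P\rangle=\int f\,dP$. This is the state space of Matsubara (2023) with weight $w=1$, except that we do not impose $f\ge0$. Our flow preserves $\inf f$, so that condition may be added freely.

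We write $f\equiv g$ if $f-g$ is constant. The first variations of a Hamiltonian $\mathcal H$ in $f$ and in $P$ are denoted $\partial_1\mathcal H$ and $\partial_2\mathcal H$. The latter is determined only up to a constant, because $P$ has fixed mass. A *solution* is a $C^1$ curve in $M$ with

$$\dot f_t\equiv-\partial_2\mathcal H(f_t,P_t),\qquad \dot P_t=\partial_1\mathcal H(f_t,P_t). \tag{5}$$

The law of $f$ under $P$ is $f_\#P$. It lies in the set $\mathcal P_c$ of compactly supported probability measures on $\mathbb R$. For a compact interval $I$, the set $\mathcal P(I)$ of probability measures on $I$ carries the weak topology.

### 2.2. Hamiltonians That Depend Only on a Law

Both (1) and (4) depend on $(f,P)$ only through $f_\#P$.

**Definition 1 (Regular Functional).** A translation-invariant functional $\Psi:\mathcal P_c\to\mathbb R$ is *regular* if each $\mu$ has a *gradient* $v_\mu\in C^1(\mathbb R)$, defined up to a constant, such that:

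1. $\frac{d}{ds}\Psi(\mu_s)=\int v_{\mu_s}\,d(\nu-\mu)$ along every segment $\mu_s=\mu+s(\nu-\mu)$ in $\mathcal P_c$;
2. $\mu\mapsto v_\mu'|_I$ is continuous from $\mathcal P(I)$ to $C(I)$ for every compact interval $I$.

For $\mu=f_\#P$ and $\nu=g_\#Q$, the first condition gives

$$\Psi(\nu)-\Psi(\mu)=\int_0^1\big(\langle v_{\mu_s}(g),Q\rangle-\langle v_{\mu_s}(f),P\rangle\big)\,ds .$$

By the second, $(f,P)\mapsto\Psi(f_\#P)$ is therefore continuously differentiable on $M$, with first variations $v_\mu'(f)P$ and $v_\mu(f)$. In particular, the chain rule holds along $C^1$ curves. Translation invariance yields

$$\int v_\mu'\,d\mu=0. \tag{6}$$

### 2.3. The Iterative Logarithm

Put $E(x)=e^x-1$. We use two classical results.

First, a $C^\infty$ germ $x+cx^2+O(x^3)$ with $c\ne0$ is the time-one map of a $C^\infty$ vector field near $0$ (Takens, 1973; see also Szekeres, 1958). For $E$, this field $h$ satisfies

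$$h(E(x))=e^xh(x),\qquad h(x)=\tfrac12x^2-\tfrac1{12}x^3+O(x^4). \tag{7}$$

Every real point tends to $0$ under forward or backward iteration of $E$. Hence (7) extends $h$ to a smooth function on $\mathbb R$ that is positive away from $0$. The function $\alpha(y)=\int_1^y dx/h(x)$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, and $\alpha(E(y))=\alpha(y)+1$.

Second, the Taylor series of $h$ at $0$, called the *iterative logarithm* of $E$, has radius of convergence zero. This follows from Baker (1958) and Erdős and Jabotinsky (1960); see Aschenbrenner and Bergweiler (2015, Section 1).

## 3. An Exact Hamiltonian for Bayesian Inference

### 3.1. The Hamiltonian

The map (3) acts on laws: $B\mu$ is the law of $Ze^x$ under $Z^{-1}e^{-x}d\mu(x)$, where $Z=\int e^{-x}d\mu$. Writing $\bar x$ for the mean of $\mu$, define

$$U_0(\mu)=\int h(x-\bar x)\,d\mu(x).$$

**Theorem 1.** *The limit $U(\mu)=\lim_{n\to\infty}U_0(B^n\mu)$ exists for every $\mu\in\mathcal P_c$. The functional $U$ is regular, and $U\circ B=U$. In particular, $H_\star(f,P)=-U(f_\#P)$ is continuously differentiable on $M$.*

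*Proof.* See Appendix B.

This agrees with (4), because $B\mu$ always has mean one.

### 3.2. The Flow

From now on, $v_\mu$ is the gradient of $U$. We fix the free constant in (5) and write the equations for $H_\star$ as

$$\dot f_t=v_{\mu^t}(f_t)-v_{\mu^t}(\inf f_t),\qquad \dot P_t=-v_{\mu^t}'(f_t)\,P_t,\qquad \mu^t=(f_t)_\#P_t. \tag{8}$$

**Theorem 2 (Exact Bayesian Flow).** *For every $(f,P)\in M$, equation (8) has a solution on $[0,\infty)$ starting from $(f,P)$, and it is the only such solution on each interval $[0,T]$. Both $H_\star(f_t,P_t)$ and $\inf f_t$ are constant. At time one,*

$$P_1=P_*,\qquad f_1\equiv Ze^f\ \text{ on the support of }P.$$

*Proof.* See Appendix C.

**Corollary 1 (Action).** *The solution in Theorem 2 satisfies*

$$\int_0^1\big(\langle f_t,\dot P_t\rangle-H_\star(f_t,P_t)\big)\,dt=H(f,P)=-\operatorname{KL}(P,P_*).$$

*Proof.* See Appendix C.4.

With momentum $-f$ and energy $-H_\star$, the principal function over unit time is thus relative entropy.

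**Remark 1.** The existence theory of Matsubara (2023) concerns saddle functions, so it does not apply to $H_\star$ (see Theorem 3). We also have no Lipschitz bound for (8). Instead, the gradient of $U$ is governed by a backward Volterra equation along the orbit of $B$, whose kernel is non-negative. This yields convergence in Theorem 1 and excludes blow-up. Uniqueness follows because the long-time behaviour of the orbit determines the state.

**Remark 2.** Boundedness of $f$ is natural here. The time-one map exponentiates $f$, so it does not preserve a class such as the functions of polynomial growth.

## 4. Obstructions to a Simpler Hamiltonian

### 4.1. Autonomous Hamiltonians

In this subsection $\Theta$ is finite, $\Delta$ is the open probability simplex, and $f$ is taken modulo constants. A time-independent Hamiltonian $\mathcal H$ is *at rest without data* if every state $(0,P)$ in its domain is an equilibrium of (5). It is *exact at* $(f,P)$ if some solution on $[0,1]$ from $(f,P)$ has $P_1=P_*$. By (6) and Theorem 2, $H_\star$ is at rest without data and exact everywhere.

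**Theorem 3.** *Let $|\Theta|\ge3$. No $C^1$ saddle function on $\mathbb R^\Theta\times\Delta$ is both at rest without data and exact at every state.*

**Theorem 4.** *Let $|\Theta|\ge2$ and $P^\circ\in\Delta$. No real-analytic Hamiltonian on a neighbourhood of $(0,P^\circ)$ is both at rest without data and exact at every state near $(0,P^\circ)$.*

*Proofs.* See Appendices D.1 and D.2.

### 4.2. Time-Dependent Hamiltonians

Let $\Theta$ be Polish again. Define $H_t(f,P)=(1-t)^{-2}H((1-t)f,P)$ for $t<1$, and $H_1(f,P)=-\frac12\operatorname{Var}_P(f)$. Each $H_t$ is saddle. For finite $\Theta$, this family is analytic in $(t,f,P)$, including at $t=1$.

**Proposition 1.** *For every $(f,P)\in M$, Hamilton's equations for $H_t$ have the solution*

$$P_t=(1-t)P+tP_*,\qquad f_t\equiv\frac{\log\big(t+(1-t)Ze^f\big)}{1-t},\qquad 0\le t\le1,$$

*where $f_1$ is defined by continuity.*

*Proof.* See Appendix D.3.

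The mixture arc from prior to posterior is only tangent to the flow (2), but it is a trajectory of $H_t$. Felice and Ay (2018) give related time-dependent dynamics along such geodesics.

## 5. Conclusion

For bounded continuous negative log-likelihoods, Bayes' rule is the time-one map of an autonomous $C^1$ Hamiltonian system, and the minimum free energy is its action. Under the hypotheses of Section 4.1, no such system is analytic or saddle.

We do not claim that $H_\star$ is the only exact Hamiltonian, and we do not know whether a global one can be $C^\infty$. We have not proved that $H_\star$ is concave in $f$, so we do not claim a Lagrangian formulation. Theorem 3 leaves open the case $|\Theta|=2$.

## References

- Arnold, V. I. (1978). *Mathematical Methods of Classical Mechanics*. Springer.
- Aschenbrenner, M. and Bergweiler, W. (2015). Julia's equation and differential transcendence. *Illinois J. Math.* 59. arXiv:1307.6381.
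- Baker, I. N. (1958). Zusammensetzungen ganzer Funktionen. *Math. Z.* 69, 121–163.
- Benettin, G. and Giorgilli, A. (1994). On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.* 74, 1117–1143.
- Chirco, G., Malagò, L. and Pistone, G. (2022). Lagrangian and Hamiltonian dynamics for probabilities on the statistical bundle. *Int. J. Geom. Methods Mod. Phys.* arXiv:2009.09431.
- Ciaglia, F. M., Di Cosmo, F., Felice, D., Mancini, S., Marmo, G. and Pérez-Pardo, J. M. (2017a). Hamilton–Jacobi approach to potential functions in information geometry. *J. Math. Phys.* 58, 063506.
- Ciaglia, F. M., Di Cosmo, F. and Marmo, G. (2017b). Hamilton–Jacobi theory and information geometry. arXiv:1711.01129.
- Erdős, P. and Jabotinsky, E. (1960). On analytic iteration. *J. Analyse Math.* 8, 361–376.
- Felice, D. and Ay, N. (2018). Dynamical systems induced by canonical divergence in dually flat manifolds. arXiv:1812.04461.
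- Leok, M. and Zhang, J. (2017). Connecting information geometry and geometric mechanics. *Entropy* 19, 518.
- Matsubara, T. (2023). Hamiltonian dynamics of Bayesian inference formalised by arc Hamiltonian systems. arXiv:2310.07680.
- Palis, J. (1974). Vector fields generate few diffeomorphisms. *Bull. Amer. Math. Soc.* 80, 503–505.
- Pérez-Marco, R. (2003). Convergence or generic divergence of the Birkhoff normal form. *Ann. of Math.* 157, 557–574.
- Rockafellar, R. T. (1970). Generalized Hamiltonian equations for convex problems of Lagrange. *Pacific J. Math.* 33, 411–427.
- Szekeres, G. (1958). Regular iteration of real and complex functions. *Acta Math.* 100, 203–258.
- Takens, F. (1973). Normal forms for certain singularities of vectorfields. *Ann. Inst. Fourier* 23(2), 163–195.

# Supplementary Material

Appendix A contains estimates on $h$ and on the orbits of $B$. Appendices B and C prove the results of Section 3, and Appendix D proves those of Section 4. The letter $C$ denotes an absolute constant that may change from line to line.

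## Appendix A. The Iterative Logarithm and the Orbits of $B$

### A.1. Estimates on $h$

Put $\lambda(x)=x/(1-e^{-x})$, with $\lambda(0)=1$. On $[0,\infty)$ it is increasing, and

$$\lambda\ge\max\{x,\,1+x/2\},\qquad \lambda-x=x/E(x),\qquad x\lambda'/\lambda=1+x-\lambda. \tag{S1}$$

For $y>0$, put $\varepsilon(y)=yh'(y)/h(y)$ and $\kappa(y)=y/h(y)$. We write $E^{\circ k}$ for the $k$th iterate of $E$.

**Lemma 1.**

1. *$\varepsilon$ is non-increasing, $1\le\varepsilon\le2$, and $\varepsilon(y)-1\le2/\log(1+y)$.*
2. *$\kappa$ is non-increasing, and $\sum_k\kappa(E^{\circ k}(1))<\infty$.*
3. *For $u\ge-1$,*
$$|h''(u)|\le C(2+u)^{-1/2},\quad |h'''(u)|\le C,\quad |uh'(u)-h(u)|\le C\big((1+u)\log(1+u)-u\big).$$

*Proof.* Differentiating (7) gives

$$h'\circ E=h+h',\qquad h''\circ E=e^{-x}(h'+h''),\qquad h'''\circ E=e^{-2x}(h'''-h'). \tag{S2}$$

Consequently,

$$\varepsilon(E(x))=\frac{\varepsilon(x)+x}{\lambda(x)},\qquad e^x\varepsilon'(E(x))=\frac{\varepsilon'(x)}{\lambda(x)}+e^{-x}\Big(1-\varepsilon(x)\frac{E(x)-x}{x^2}\Big). \tag{S3}$$

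*Item 1.* The inequality $2\sinh(x/2)\ge x$ says that $E(x)^2\ge x^2e^x$. This is equivalent to each of

$$\frac1{\lambda(x)}\ge\frac{x}{E(x)},\qquad 1+\frac{x}{E(x)}\ge\frac{x^2}{E(x)-x}.$$

We claim that $\varepsilon(x)\ge1+x/E(x)$ and $\varepsilon'(x)\le0$. Both hold for small $x>0$, since $\varepsilon$ is smooth at $0$ with expansion $2-x/6+O(x^2)$. Suppose that they hold at $x$. Then (S3) gives $\varepsilon'(E(x))\le0$ and

$$\varepsilon(E(x))\ge1+\frac1{\lambda(x)}\ge1+\frac{x}{E(x)}\ge1+\frac{E(x)}{E(E(x))}.$$

So the claim propagates to all of $(0,\infty)$. Finally, (S1) and (S3) give $\varepsilon(E(x))-1\le2/\lambda(x)\le2/x$.

*Item 2.* Monotonicity follows from $\varepsilon\ge1$. Summability follows from $\kappa\circ E=\kappa/\lambda$.

*Item 3.* Item 1 gives $h(x)\le x^2/2$ and $0\le h'(x)\le x$ for $x\ge0$. Since $e^{-x}(C+x)\le C$ when $C\ge1$, (S2) propagates bounds on $|h''|$ and $|h'''|$ from $[0,1]$ to $[0,\infty)$. A second use of (S2) gives $|h''(u)|\le(C+\log(1+u))/(1+u)$ for $u\ge0$.

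For $u=E(x)>0$ we have

$$0\le uh'(u)-h(u)=uh'(x)-h(x)\le u\log(1+u).$$

This proves the last bound for large $u$. On bounded sets it holds because the right side vanishes only at $0$, to second order, and the left side is $O(u^2)$. ∎

### A.2. Estimates on Orbits

Fix $\mu\in\mathcal P_c$, put $m=\min\operatorname{supp}\mu$, and choose a *base point* $b\le m$. Define

$$G_0(x)=x-b,\qquad \rho_n=1/G_n',\qquad Z_n=\int e^{-G_n}\rho_n\,d\mu,\qquad G_{n+1}=Z_nE(G_n).$$

Each $G_n$ is increasing and vanishes at $b$. Since $\rho_{n+1}=\rho_ne^{-G_n}/Z_n$, each $\rho_n\mu$ is a probability measure. The law $\mu_n=(G_n)_\#(\rho_n\mu)$ is a translate of $B^n\mu$ supported in $[0,\infty)$. Put

$$J_n=\int G_n\rho_n\,d\mu,\qquad u_n=G_n-J_n,\qquad K_n=\log\int e^{-u_n}\rho_n\,d\mu,\qquad \Pi_n=\prod_{k<n}Z_k .$$

Then $K_n=J_n+\log Z_n\ge0$. With $\ell(s)=-\log(1-s)-s\ge0$, direct calculation gives

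$$J_{n+1}=1-Z_n,\qquad u_{n+1}=E(u_n+K_n),\qquad J_n-J_{n+1}=K_n+\ell(J_{n+1}). \tag{S4}$$

In particular, $u_n$, $\rho_n$ and $K_n$ do not depend on $b$. Since $1+u_{n+1}=\rho_n/\rho_{n+1}$, we also have

$$K_n=\int\big((1+u_{n+1})\log(1+u_{n+1})-u_{n+1}\big)\rho_{n+1}\,d\mu. \tag{S5}$$

Let $\gamma(g)=\min\{g,\,1/\log(1+g)\}$ for $g\ge0$.

**Lemma 2.**

1. *For $1\le n\le N$,*
$$K_n\le J_n\le\frac2{n+1},\quad Z_n\ge\frac13,\quad \frac{\Pi_n}{\Pi_N}\le\frac{N^2}{n^2},\quad K_n\le J_n-J_{n+1}\le\frac{C}{n^2}.$$
2. *$\sum_{n\ge1}\gamma(G_n(x))^2\le C$ for all $x\ge b$.*
3. *$u_n(x)\uparrow\infty$ for every $x>m$. If $b<m$, then $n^2G_n(m)\to\infty$.*

*Proof. Item 1.* We have $J_1<1$ and $J_{n+1}\le1-e^{-J_n}\le J_n/(1+J_n/2)$. Hence $J_n\le2/(n+1)$ and $Z_n\ge n/(n+2)$, which bounds $\Pi_n/\Pi_N$.

Comparing second derivatives shows that $e^{-u}-1+u\le(1+u)\log(1+u)-u$ for $u>-1$. By (S5), $e^{K_{n+1}}-1\le K_n$, so $K_n$ is non-increasing. With $j=\lceil n/2\rceil$, (S4) gives $(n-j+1)K_n\le J_j$. Thus $K_n\le Cn^{-2}$, and (S4) gives the remaining bounds.

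*Item 2.* For $n\ge1$ we have $u_n\ge-1$ and $u_{n+1}\ge E(u_n)\ge u_n+u_n^2/3$. So the sum of $u_n^2$ over those $n\ge1$ with $u_n\le1$ is at most $7$. These indices contribute a bounded amount, as $G_n^2\le2u_n^2+2J_n^2$. The other indices are handled by

$$u_{n_0}(x)>1\quad\Longrightarrow\quad G_{n_0+k}(x)\ge E^{\circ k}(1)\ \text{ for all }k\ge0. \tag{S6}$$

*Item 3.* Put $Y_n=G_n/\Pi_n$. Then

$$Y_{n+1}\ge Y_n+\tfrac12\Pi_nY_n^2,\qquad\text{and}\qquad Y_{n+1}\le Y_n+\Pi_nY_n^2\ \text{ if }G_n\le1. \tag{S7}$$

We first show that $\sum\Pi_n<\infty$ implies $Y_n(m)\to\infty$. Otherwise $Y_n(m)\le Y$ for some $Y$ and all $n$. Choose $n_0$ with $(Y+2)^2\sum_{n\ge n_0}\Pi_n\le1$, and then $x_1>m$ with $Y_{n_0}(x_1)\le Y+1$. By (S7) and induction, $Y_n(x_1)\le Y+2$ for $n\ge n_0$, so $\sum G_n(x_1)<\infty$. Then

$$\Pi_n=\int e^{-\sum_{k<n}G_k}\,d\mu\ \ge\ \mu([m,x_1])\,e^{-\sum_kG_k(x_1)}>0$$

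uniformly in $n$, which contradicts $\sum\Pi_n<\infty$.

Take $b=m$. Then $Y_n(m)=0$, so $\sum\Pi_n=\infty$. Suppose that $x>m$ and $u_n(x)\le0$ for all $n$. Then $G_n(x)\le1$ for $n\ge1$, and (S7) gives $1/Y_n-1/Y_{n+1}\ge\Pi_n/4$ at $x$. This is impossible. Hence some $u_n(x)$ is positive, and $u_{n+1}\ge E(u_n)$ forces $u_n(x)\uparrow\infty$.

Now take $b<m$. If $\sum\Pi_n=\infty$, then $Y_n(m)\to\infty$ by (S7). So $Y_n(m)\to\infty$ in either case, and $\Pi_n\ge\Pi_1n^{-2}$ finishes the proof. ∎

### A.3. The Phase

Put $W_n=h(G_n)\rho_n$. By (7), on $(b,\infty)$,

$$\frac{W_{n+1}}{W_n}=\frac{h(Z_nE(G_n))}{Z_n\,h(E(G_n))}=\exp\Big(-\int_{Z_n}^1\big(\varepsilon(sE(G_n))-1\big)\frac{ds}{s}\Big). \tag{S8}$$

By Lemma 1, this ratio is non-decreasing in $x$ and lies between $Z_n^{\varepsilon(G_{n+1})-1}$ and $1$.

**Lemma 3.** *For $x>m$, the phase $a_\mu(x)=\lim_n\big(\alpha(G_n(x))-n\big)$ exists and is finite. It does not depend on $b$, and it is strictly increasing in $x$.*

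*Proof.* For $n\ge1$,

$$|\alpha(G_{n+1})-\alpha(G_n)-1|=\int_{G_{n+1}}^{G_{n+1}/Z_n}\kappa(y)\frac{dy}{y}\le\kappa(G_{n+1})\log3 .$$

This is summable by Lemma 1(2), Lemma 2(3) and (S6). Changing $b$ changes $G_n=u_n+J_n$ by $o(1)$, which does not affect the limit. Finally, $(\alpha\circ G_n)'=1/W_n\ge1/W_0>0$ for all $n$. ∎

## Appendix B. Proof of Theorem 1

We keep the notation of Appendix A.2. All functions of $x$ are considered on $[b,\infty)$.

### B.1. A Non-Negative Kernel

Put $\eta_n=G_n\rho_n$, so that $\int\eta_n\,d\mu=J_n$ and

$$\eta_{n+1}=(1-e^{-G_n})\rho_n=\eta_n/\lambda(G_n)=\rho_n-Z_n\rho_{n+1}. \tag{S9}$$

For $n\le N$ we therefore have $\eta_n=\Lambda_{nN}\eta_N$, where $\Lambda_{nN}=\prod_{k=n}^{N-1}\lambda(G_k)$ is non-decreasing and at least $1$. Define

$$q_{nN}=\eta_N\frac{\Lambda_{nN}'}{\Lambda_{nN}},\qquad \omega(\varphi,\psi)=\int(\varphi\psi'-\varphi'\psi)\,d\mu,\qquad A_{nk}=\frac{\omega(\eta_k,\eta_n)}{Z_{k-1}}\quad(k>n).$$

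**Lemma 4.** *We have $0\le q_{nN}\le\min\{1,\,2/\log(1+G_N)\}$ and $|\eta_N'|\le1$. Moreover, $A_{nk}\ge0$ and*

$$\sum_{k=n+1}^NA_{nk}\Pi_k\le\Pi_n-\Pi_N. \tag{S10}$$

*Proof.* We have $q_{nn}=0$, and (S1) gives

$$q_{n,N+1}=\frac{q_{nN}+1+G_N-\lambda(G_N)}{\lambda(G_N)}.$$

If $q_{nN}\le1$, this is at most $1$ and at most $2/G_N$, again by (S1). Since $G_N\ge\log(1+G_{N+1})$, the first claim follows. The second follows from $\eta_N'=1/\Lambda_{0N}-q_{0N}$.

Next, $\omega(\eta_k,\eta_n)=\int\eta_k^2\Lambda_{nk}'\,d\mu\ge0$. By (S9), the left side of (S10) equals $\omega(\Pi_n\rho_n-\Pi_N\rho_N,\eta_n)$. Finally,

$$\omega(\rho_N,\eta_n)=\int\rho_N^2(G_N\Lambda_{nN})'\,d\mu\ge\int\rho_N\,d\mu=1,$$

with equality when $N=n$. ∎

Let $X$ be a $C^1$ function with $X(0)=0$. Writing $X(G_N)\rho_N=(X(g)/g)\,\eta_N$ with $g=G_N$, we obtain

$$\big(X(G_N)\rho_N\big)'=X'-\frac Xg+\frac Xg\,\eta_N',\qquad \omega\big(\eta_n,X(G_N)\rho_N\big)=\int\eta_n\Big(X'-\frac Xg-q_{nN}\frac Xg\Big)d\mu. \tag{S11}$$

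In particular, $|(X(G_N)\rho_N)'|\le3\sup_{g\ge0}|X'(g)|$.

### B.2. Pulling Back Gradients

Gradients at the measures $\mu_n$ will always be normalised to vanish at $0$. The *coefficient* of such a gradient $X$ is $\int(gX'(g)-X(g))\,d\mu_n(g)$. It equals $\omega(\eta_n,X(G_n)\rho_n)$.

**Lemma 5.** *If $\Psi$ is regular, then so is $\Psi\circ B$. Fix $N$. For $n\le N$, let $X_n$ be the gradient of $\Psi\circ B^{N-n}$ at $\mu_n$, with coefficient $c_n$. Then*

$$Z_ne^gX_n(g)=X_{n+1}(Z_nE(g))-c_{n+1}E(g)\qquad(n<N), \tag{S12}$$

$$X_n(G_n)\rho_n=X_N(G_N)\rho_N-\sum_{k=n+1}^N\frac{c_k}{Z_{k-1}}\eta_k, \tag{S13}$$

$$c_n=\omega\big(\eta_n,X_N(G_N)\rho_N\big)+\sum_{k=n+1}^NA_{nk}c_k. \tag{S14}$$

*Proof.* Let $\nu_s$ be a segment starting at $\mu_n$, and put $z_s=\int e^{-g}d\nu_s$. Up to translation, $B\nu_s$ is the law of $z_sE(g)$ under $e^{-g}\nu_s/z_s$. Consider a regular functional with gradient $X_{n+1}$ at $\mu_{n+1}$. By the chain rule of Section 2.2, its derivative along this curve at $s=0$ is

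$$\int X_{n+1}(Z_nE(g))\frac{e^{-g}}{Z_n}\,d\dot\nu+\frac{\dot z}{Z_n}c_{n+1},\qquad \dot z=-\int(1-e^{-g})\,d\dot\nu .$$

This gives (S12), and that formula shows that composition with $B$ preserves regularity. Evaluating (S12) at $g=G_n$, multiplying by $\rho_{n+1}$ and summing gives (S13). Applying $\omega(\eta_n,\cdot)$ gives (S14). ∎

### B.3. The Main Proof

Put $R=U_0\circ B-U_0$. Let $c_n^N$ be the coefficients in Lemma 5 for $\Psi=R$.

**Lemma 6.** *Let $N\ge1$, and let $X$ be the gradient of $R$ at $\mu_N$. Then $|X'|\le CK_N$ on $[0,\infty)$. Moreover, for all $n,N_1\ge1$,*

$$\sum_{N\ge\max\{n,N_1\}}|c_n^N|\le CN_1^{-1/4}n^{-9/4}. \tag{S15}$$

*Proof.* Write $J=J_N$, $K=K_N$ and $u=g-J$, so that $u\ge-1$ for $g\ge0$. By (7) and (S4),

$$R(\mu_N)=\int\big(h(u+K)-h(u)\big)\,d\mu_N .$$

The same formula holds at any law, with its own centred variable $u$ and its own $K$. Differentiating it gives

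$$X'(g)=h'(u+K)-h'(u)-\beta_1e^{-u-K}+\beta_0,$$

where $\beta_0=\int h'(u)\,d\mu_N$ and $\beta_1=\int h'(u+K)\,d\mu_N$.

By Lemma 1(3), $|h'(u)-u|\le C(e^{-u}-1+u)$. Since $u$ has mean zero, $|\beta_0|\le C(e^K-1)\le CK$, and then $|\beta_1|\le CK$. Lemma 1(3) now gives

$$|X'(g)-\beta_0|+|X(g)/g-\beta_0|\le CK(1+g)^{-1/2},\qquad |X''(g)|\le CK.$$

This proves the first claim. By (6) and the bound on $X''$, we have $|X'(0)|\le CKJ$. Hence also

$$|X'(g)|+|X(g)/g|\le CK(J+g).$$

In (S11), use the last bound where $G_N\le1$, and the earlier bound with Lemma 4 where $G_N>1$. The source term $s_n^N=\omega(\eta_n,X(G_N)\rho_N)$ then satisfies

$$|s_n^N|\le CK_N\int\eta_n\big(J_N+\gamma(G_N)\big)\,d\mu .$$

Put $N_2=\max\{n,N_1\}$. Lemma 2 and the Cauchy–Schwarz inequality in $N$ give

$$\sum_{N\ge N_2}|s_n^N|\le CJ_nN_2^{-3/2}\le\sigma_n:=CN_1^{-1/4}n^{-9/4}.$$

Fix $N_3$, and let $S_n=\sum_{\max\{n,N_1\}\le N\le N_3}|c_n^N|$. By (S14), $S_n\le\sigma_n+\sum_{k>n}A_{nk}S_k$, and $S_n=0$ for $n>N_3$. By (S10), the sequence

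$$\bar S_n=\sum_{L\ge n}(\sigma_L-\sigma_{L+1})\frac{\Pi_n}{\Pi_L}$$

satisfies $\bar S_n\ge\sigma_n+\sum_{k>n}A_{nk}\bar S_k$. Downward induction gives $S_n\le\bar S_n$. Since $\Pi_n/\Pi_L\le L^2/n^2$, we have $\bar S_n\le CN_1^{-1/4}n^{-9/4}$. Now let $N_3\to\infty$. ∎

*Proof of Theorem 1.* Let $\mu\in\mathcal P(I)$ and $b=\min I$, so that $Z_0\ge e^{-|I|}$. Let $r_N$ be the gradient of $R\circ B^N$ at $\mu$. By (S11), (S13) with $n=0$, and Lemmas 4 and 6,

$$\sum_{N\ge N_1}\sup_{x\ge b}|r_N'(x)|\le C\sum_{N\ge N_1}K_N+\frac{C}{Z_0}N_1^{-1/4}\sum_{k\ge1}k^{-9/4}\le Ce^{|I|}N_1^{-1/4}.$$

So the gradients of the regular functionals $U_0\circ B^N=U_0+\sum_{k<N}R\circ B^k$ converge in $C^1(I)$ modulo constants, uniformly over $\mathcal P(I)$. These functionals vanish at point masses, so their values converge too. The conditions of Definition 1 pass to the limit, and $U\circ B=U$ is immediate. ∎

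### B.4. The Gradient of $U$

From now on, $v_n$ is the gradient of $U$ at $\mu_n$, and $c_n$ is its coefficient. Since $U\circ B=U$, Lemma 5 applies with $X_n=v_n$.

**Lemma 7.** *The functions $W_n$ converge in $C^1$ on compact subsets of $[b,\infty)$ to a function $W$ with $\int W\,d\mu=U(\mu)$. For all $n\ge0$,*

$$v_n(G_n)\rho_n=W-\sum_{k>n}\frac{c_k}{Z_{k-1}}\eta_k. \tag{S16}$$

*We have $c_n\ge0$ for all $n$, and $c_n\le Cn^{-2}$ for $n\ge2$. Finally,*

$$v_\mu(x)-v_\mu(b)\le h(x-b)\qquad(x\ge b). \tag{S17}$$

*Proof.* The gradient of $U_0$ at $\mu_n$ is

$$X_n^\circ(g)=h(g-J_n)-h(-J_n)-\beta_0g,$$

where $\beta_0$ is as in Lemma 6 with $N=n$. Its coefficient is

$$c_n^\circ=\int\big(u_nh'(u_n)-h(u_n)\big)\rho_n\,d\mu+J_n\beta_0+h(-J_n).$$

For $n\ge2$, Lemma 1(3) and (S5) give $|c_n^\circ|\le C(K_{n-1}+J_nK_n+J_n^2)\le Cn^{-2}$. Also $uh'(u)\ge h(u)$ for $u\ge0$ and for $u$ near $0$. Since $u_n\ge-J_n$, it follows that $c_n^\circ\ge-Cn^{-3}$ for large $n$.

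Now $c_n=c_n^\circ+\sum_{N\ge n}c_n^N$. Taking $N_1=n$ in (S15) yields

$$|c_n|\le Cn^{-2}\quad(n\ge2),\qquad c_n\ge-Cn^{-5/2}\quad(n\text{ large}). \tag{S18}$$

Apply (S13) to $\Psi=U_0$ with $n=0$, and let $N\to\infty$. The left side converges locally in $C^1$ to $v_0(G_0)$. The coefficients converge to $c_k$ and are dominated by $Ck^{-2}$ for $k\ge2$. Also $|(X_N^\circ)'-h'|\le CJ_N$, so (S11) gives $X_N^\circ(G_N)\rho_N-W_N\to0$ locally in $C^1$.

This proves the convergence of $W_N$ and the case $n=0$ of (S16). The other cases follow from (S13) with $\Psi=U$. Since $|h(G_N)-h(u_N)|\le CJ_N(G_N+J_N)$, we have $|\int W_N\,d\mu-U_0(\mu_N)|\le CJ_N^2$. Hence $\int W\,d\mu=U(\mu)$.

By (S8), $W\le W_0=h(G_0)$, and

$$\frac W{\eta_n}=\frac1{\kappa(G_n)}\prod_{k\ge n}\frac{W_{k+1}}{W_k}$$

is non-decreasing on $(b,\infty)$. Thus $\omega(\eta_n,W)\ge0$, and (S16) gives $c_n\ge\sum_{k>n}A_{nk}c_k$.

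Fix $\delta>0$. By (S18) and $\Pi_k\ge\Pi_1k^{-2}$, we have $c_k\ge-\delta\Pi_k$ for all large $k$. By (S10) and downward induction, this holds for every $k$. Letting $\delta\to0$ gives $c_k\ge0$. Now (S16) with $n=0$ gives (S17). ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

If $F$ is $C^1$ with $F'>0$ on an interval containing $\operatorname{supp}\mu$, put

$$F\cdot\mu=F_\#(\mu/F').$$

This operation respects composition, and $\mu_n=G_n\cdot\mu$. We write $J_n[\mu]$ for $J_n$ computed with base point $b=m$.

### C.1. The Phase Determines the State

**Lemma 8.** *Let $F$ be $C^1$ with $F'>0$ on an open interval $\mathcal I\supset\operatorname{supp}\mu$, and suppose that $\tilde\mu=F\cdot\mu$ is a probability measure. Assume that*

1. *$a_{\tilde\mu}(F(x))=a_\mu(x)$ for all $x\in\mathcal I$ with $x>m$;*
2. *$J_n[\tilde\mu]-J_n[\mu]=O(n^{-2})$.*

*Then $F(x)-x$ is constant on $\mathcal I\cap[m,\infty)$.*

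*Proof.* For any base point, put $L_k(y)=\log(1+y/Z_k)$, so that $G_k=L_k(G_{k+1})$. Put $y_N(x)=\alpha^{-1}(a_\mu(x)+N)$. If $m<x_-<x<x_+$, Lemma 3 gives $G_N(x_-)<y_N(x)<G_N(x_+)$ for large $N$. Applying the increasing maps $L_k$ and letting $x_\pm\to x$, we get

$$G_n(x)=\lim_{N\to\infty}L_n\circ\cdots\circ L_{N-1}(y_N(x))\qquad(x>m). \tag{S19}$$

Use a base point $b<m$ for $\mu$, and the base point $F(m)$ for $\tilde\mu$. Mark the quantities of $\tilde\mu$ with tildes, and let $\tilde G_n$ denote its $n$th map composed with $F$. Then $\tilde J_n=\int(\tilde G_n/\tilde G_n')\,d\mu$. By assumption 1, (S19) holds for $\tilde G_n$ with the maps $\tilde L_k$ and the same $y_N$.

We claim that

$$\tilde J_k\le J_k\ \text{ for all }k>n\quad\Longrightarrow\quad\tilde J_n\le J_n. \tag{S20}$$

By (S4), the hypothesis says that $\tilde Z_k\ge Z_k$ for $k\ge n$. So every intermediate value of $\tilde L_n\circ\cdots\circ\tilde L_{N-1}(y)$ is at most the corresponding value without tildes. Now

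$$\frac{d\log L_k(y)}{d\log y}=\frac1{\lambda(L_k(y))},$$

and $\lambda$ is increasing. The composition with tildes therefore has the larger logarithmic derivative, and its ratio to the other composition is non-decreasing in $y$.

By (S19), $\tilde G_n/G_n$ is non-decreasing for $x>m$. That is, $\tilde G_n/\tilde G_n'\le G_n/G_n'$. This also holds at $x=m$, where the left side vanishes. Integrating against $\mu$ proves (S20).

Since $u_n(m)$ does not depend on the base point, $J_n=J_n[\mu]+G_n(m)$. By Lemma 2(3) and assumption 2, $\tilde J_n\le J_n$ for all large $n$. By (S20), this holds for every $n$. Letting $b\uparrow m$ gives $J_n[\tilde\mu]\le J_n[\mu]$.

The same argument for $F^{-1}$ gives equality. With $b=m$ we thus have $\tilde Z_k=Z_k$ for all $k$. Then (S19) gives $\tilde G_0=G_0$, that is, $F(x)-F(m)=x-m$. ∎

### C.2. Every Solution Translates the Phase

Let $(f_t,P_t)$ be any solution of (8) on $[0,T]$ from $(f,P)$, and put $\mu=\mu^0$. Let $F_t$ be the flow of the time-dependent field $v_{\mu^t}-v_{\mu^t}(\inf f_t)$ on $\mathbb R$. This field and its spatial derivative are jointly continuous.

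The trajectories $t\mapsto f_t(\theta)$ are uniformly bounded. Hence $F_t$ is defined, for all $t\le T$, on an open interval $\mathcal I\supset[\inf f,\sup f]$. The variational equation is $\partial_t\log F_t'=v_{\mu^t}'(F_t)$. By uniqueness for the scalar equation and for the linear equation for $P_t$,

$$f_t=F_t(f),\qquad P_t=P/F_t'(f),\qquad \mu^t=F_t\cdot\mu. \tag{S21}$$

In particular $\inf f_t=F_t(\inf f)$, and this is constant.

**Lemma 9.** *We have $\frac d{dt}J_n[\mu^t]=-c_n$, where $c_n$ is computed for $\mu^t$ with base point $F_t(m)$. Moreover,*

$$a_{\mu^t}(F_t(x))=a_\mu(x)+t\qquad(x\in\mathcal I,\ x>m).$$

*Proof.* All orbit quantities now refer to $\mu^t$ with base point $F_t(m)$. Put $G_{n,t}=G_n\circ F_t$, so that $\mu_n=G_{n,t}\cdot\mu$. We show by induction that

$$\partial_tG_{n,t}=v_n(G_{n,t}). \tag{S22}$$

For $n=0$ this is the definition of $F_t$. If it holds for $n$, its variational equation gives

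$$\frac d{dt}\int\psi\,d\mu_n=\int(\psi'v_n-\psi v_n')\,d\mu_n\qquad(\psi\in C^1).$$

The choice $\psi(g)=g$ gives $\dot J_n=-c_n$. Differentiating (S12) gives

$$v_n+v_n'=v_{n+1}'(Z_nE)-c_{n+1}/Z_n.$$

So the choice $\psi(g)=e^{-g}$, together with (6), gives $\dot Z_n=c_{n+1}$. By (S12) again,

$$\partial_tG_{n+1,t}=c_{n+1}E(G_{n,t})+Z_ne^{G_{n,t}}v_n(G_{n,t})=v_{n+1}(G_{n+1,t}).$$

This proves (S22).

Fix $x>m$. By (S16) and (S22),

$$\partial_t\,\alpha(G_{n,t}(x))=\Big(\frac W{W_n}-\sum_{k>n}\frac{c_k\eta_k}{Z_{k-1}W_n}\Big)(F_t(x)). \tag{S23}$$

The sets $\{t:u_n(F_t(x))>1\}$ are open and increase with $n$. By Lemma 2(3) they cover $[0,T]$, so (S6) holds with one $n_0$ for all $t$.

The lower bound after (S8) and Lemma 1(1) now give $W/W_n\to1$ at $F_t(x)$, uniformly in $t$. Since $\eta_k/W_n\le\eta_n/W_n=\kappa(G_n)$, the sum in (S23) tends to zero uniformly in $t$. Integrate (S23) and let $n\to\infty$. ∎

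### C.3. The Main Proof of Theorem 2

*Existence.* We may assume that $\inf f=0$. Fix $D>\sup f$ and an integer $T\ge1$, and put $I=[0,E^{\circ T}(D)]$ and $\mu=f_\#P$. Given a continuous path $\nu:[0,T]\to\mathcal P(I)$, let $F_t$ be the flow of $v_{\nu_t}-v_{\nu_t}(0)$.

By (S17) with $b=0$, this flow is dominated by the flow of $h$. It also fixes $0$. So it maps $[0,D]$ into $I$ for all $t\le T$. Let $\hat\nu_t$ be $F_t\cdot\mu$ divided by its total mass.

The set $\{v_\nu'|_I:\nu\in\mathcal P(I)\}$ is compact in $C(I)$. It follows that $|\log F_t'|$ is bounded independently of the path. It also follows that $t\mapsto\hat\nu_t$ is Lipschitz in the bounded-Lipschitz norm, with a constant independent of the path.

The paths in $\mathcal P(I)$ with this Lipschitz constant form a compact convex set for uniform convergence. The map $\nu\mapsto\hat\nu$ is continuous on it, by continuous dependence for the flow and its variational equation. Schauder's theorem gives a fixed point.

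At a fixed point, the mass $p(t)$ of $F_t\cdot\mu$ satisfies

$$\dot p=-p\int v_{\nu_t}'\,d\nu_t=0$$

by (6). Thus $\nu_t=F_t\cdot\mu$, and (S21) defines a solution on $[0,T]$.

*Uniqueness.* Let $F_t$ and $\hat F_t$ belong to two solutions. By Lemmas 7 and 9, the map $\hat F_t\circ F_t^{-1}$ and the law $\mu^t$ satisfy both assumptions of Lemma 8. So the two laws at time $t$ are translates of each other.

Hence $F_t-F_t(m)$ and $\hat F_t-\hat F_t(m)$ solve the same scalar equation, namely (S22) with $n=0$, and they coincide. Both $F_t$ and $\hat F_t$ fix $\inf f$, so $F_t=\hat F_t$. By (S21), the solutions agree.

The solutions on the intervals $[0,T]$ therefore form one global solution. The chain rule and (5) show that $H_\star$ is constant along it.

*Time one.* Take $b=m$. By the definitions,

$$a_{\mu_1}(G_1(x))=a_\mu(x)+1,\qquad J_n[\mu_1]=J_{n+1}[\mu].$$

By Lemma 2(1), the latter is $J_n[\mu]+O(n^{-2})$. By Lemmas 7 and 9,

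$$a_{\mu^1}(F_1(x))=a_\mu(x)+1,\qquad J_n[\mu^1]=J_n[\mu]+O(n^{-2}).$$

So Lemma 8 applies to $F_1\circ G_1^{-1}$ and $\mu_1$. It shows that $F_1-G_1$ is constant on $\mathcal I\cap[m,\infty)$.

Now $G_1'(x)=Ze^x$, and $f\ge m$ on the support of $P$. Hence (S21) gives $f_1\equiv Ze^f$ there, and $P_1=P/(Ze^f)=P_*$. ∎

### C.4. Proof of Corollary 1

Use the base point $F_t(m)$ at time $t$. By (6), the definition of $c_0$, and Lemma 7,

$$-\langle f_t,\dot P_t\rangle=\int gv_0'(g)\,d\mu_0=c_0+\int v_0\,d\mu_0=c_0+U(\mu^t)-\sum_{k\ge1}\frac{c_kJ_k}{1-J_k}.$$

Here $c_k=-\dot J_k$ and $\ell'(s)=s/(1-s)$. The terms of the sum are non-negative, so we may integrate them one by one. By Theorem 2, $J_k[\mu^1]=J_{k+1}[\mu]$. With all quantities on the right evaluated at time $0$, we get

$$\int_0^1\big(H_\star-\langle f_t,\dot P_t\rangle\big)\,dt=J_0-J_1-\sum_{k\ge1}\big(\ell(J_k)-\ell(J_{k+1})\big)=J_0-J_1-\ell(J_1).$$

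By (S4), this equals $K_0=-H(f,P)$. ∎

## Appendix D. Proofs for Section 4

If $\mathcal H$ is at rest without data, we may subtract a constant and assume that $\mathcal H(0,P)=0$. Given $P,Q\in\Delta$, the state $(\log(P/Q),P)$ has posterior $Q$. If $\mathcal H$ is exact there, choose a solution with $P_1=Q$, taking the constant solution when $P=Q$. Put

$$S(P,Q)=\int_0^1\big(\mathcal H(f_t,P_t)-\langle f_t,\dot P_t\rangle\big)\,dt,\qquad\text{so that } S(Q,Q)=0.$$

### D.1. Proof of Theorem 3

Suppose that such an $\mathcal H$ exists. We begin with the standard comparison for saddle Hamiltonians (cf. Rockafellar, 1970). For two of the chosen solutions, convexity in $P$ and concavity in $f$ give

$$\mathcal H(f_t,P_t)-\langle\dot f_t,\tilde P_t-P_t\rangle\le\mathcal H(f_t,\tilde P_t)\le\mathcal H(\tilde f_t,\tilde P_t)+\langle f_t-\tilde f_t,\dot{\tilde P}_t\rangle. \tag{S24}$$

Integration over $[0,1]$ gives

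$$S(\tilde P,\tilde Q)\ge S(P,Q)+\langle f_0,\tilde P-P\rangle-\langle f_1,\tilde Q-Q\rangle. \tag{S25}$$

So $S$ is convex, with subgradient $(f_0,-f_1)$. Since $f_0\equiv\log(P/Q)$, integrating in the first variable from $Q$ to $P$ gives $S=\operatorname{KL}$. The subgradient in the second variable then gives $f_1\equiv P/Q$.

Suppose now that $P/Q=\tilde P/\tilde Q$. Then (S25) is an equality. By continuity, both inequalities in (S24) are equalities for all $t\in[0,1]$. The first equality says that the tangent plane of the convex function $\mathcal H(f_t,\cdot)$ at $P_t$ also touches it at $\tilde P_t$. Hence

$$\partial_2\mathcal H(f_t,\tilde P_t)\equiv\partial_2\mathcal H(f_t,P_t). \tag{S26}$$

At $t=0$, this shows that $\partial_2\mathcal H(\varphi,\cdot)$ is constant on each level set of $P\mapsto\langle e^{-\varphi},P\rangle$, for every $\varphi$.

Next, let $\varphi$ have oscillation less than $1$, and let $\langle\varphi,Q\rangle=\langle\varphi,\tilde Q\rangle$. Put $r=1+\varphi-\langle\varphi,Q\rangle>0$. Then $P=rQ$ and $\tilde P=r\tilde Q$ lie in $\Delta$, and $f_1\equiv\varphi$. So (S26) at $t=1$ shows that $\partial_2\mathcal H(\varphi,\cdot)$ is also constant on each level set of $Q\mapsto\langle\varphi,Q\rangle$.

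If $\varphi$ takes at least three values, then $1$, $\varphi$ and $e^{-\varphi}$ are linearly independent. The directions of the two families of level sets then span the tangent space of $\Delta$. So $\partial_2\mathcal H(\varphi,\cdot)$ is constant on $\Delta$. Such $\varphi$ are dense because $|\Theta|\ge3$, and the conclusion extends to all $\varphi$ of oscillation less than $1$.

On that region we thus have $\mathcal H(\varphi,P)=\langle k(\varphi),P\rangle$, with $k$ of class $C^1$ and $k(0)=0$. For small $f$, the equation $\dot f_t\equiv-k(f_t)$ keeps $f_t$ in the region up to time one, and it determines $f_1$ independently of $P$. But $f_1\equiv\langle e^{-f},P\rangle e^f$, which depends on $P$ whenever $f$ is not constant. This is a contradiction. ∎

### D.2. Proof of Theorem 4

Suppose that such an $\mathcal H$ exists. Near $(0,P^\circ)$, the pair $(P,Q)$ is a system of coordinates. The classical variation formula for the action (Arnold, 1978) gives $dS=\langle f_0,dP\rangle-\langle f_1,dQ\rangle$. As in Appendix D.1, $S=\operatorname{KL}$ and $f_1\equiv P/Q$. So the time-one map is $B$.

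Write $\Theta=\{0,\dots,r\}$. For $i\ge1$, put $g_i=f(i)-f(0)$ and $p_i=P(i)$. In these coordinates, $B$ is

$$g_i\mapsto Z\,(e^{g_i}-1),\qquad p_i\mapsto p_ie^{-g_i}/Z,\qquad Z=1+\sum_jp_j(e^{-g_j}-1).$$

Consider formal power series in $g$ whose coefficients are analytic germs at $p^\circ$. Since $\mathcal H=O(|g|^2)$, its Hamiltonian vector field $\xi$ raises the order in $g$ by at least one. Composition with the time-one map is therefore $B^*=\exp\xi$, and

$$\xi g_1=\sum_{j\ge1}\frac{(-1)^{j-1}}j(B^*-1)^jg_1=:\sum_\beta a_\beta(p)\,g^\beta .$$

Each coefficient receives contributions from finitely many $j$.

Let $\mathcal R$ be the ring of series in which the coefficient of $g^\beta$ is a polynomial in $p$ of degree at most $|\beta|$. Both $B^*g_i/g_i$ and $B^*p_i/p_i$ lie in $\mathcal R$. So $B^*$ preserves $\mathcal R$, and $\deg a_\beta\le|\beta|$.

The map $B$ preserves $\{p=0\}$ and acts there by $g_i\mapsto E(g_i)$. Consequently $\sum_\beta a_\beta(0)g^\beta$ is the iterative logarithm of $E$ in the variable $g_1$.

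We now transfer convergence from $p^\circ$ to $0$ through the degree bound, an idea used by Pérez-Marco (2003). Since $\xi g_1$ is analytic, there is a constant $C_1$ such that $|a_\beta|\le C_1^{|\beta|+1}$ on a complex neighbourhood of $p^\circ$. The polynomial $z\mapsto a_\beta((1-z)p^\circ)$ therefore obeys this bound on a disc $|z|\le\delta$, with $\delta\in(0,1)$ independent of $\beta$. Its degree is at most $|\beta|$, so the maximum principle outside the disc gives

$$|a_\beta(0)|\le\delta^{-|\beta|}C_1^{|\beta|+1}.$$

The iterative logarithm of $E$ then has positive radius of convergence, contrary to Section 2.3. ∎

### D.3. Proof of Proposition 1

Put $s=1-t$ and $\varphi_t=\log(t+sZe^f)$, and take $f_t=\varphi_t/s$. Then $e^{-\varphi_t}P_t=P_*$. So the state $(\varphi_t,P_t)$ has posterior $P_*$ and normalising constant $1$. By (2),

$$\partial_1H_t=s^{-1}(P_*-P_t)=P_*-P=\dot P_t,\qquad -\partial_2H_t\equiv s^{-2}(\varphi_t+e^{-\varphi_t}).$$

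Since $s\dot\varphi_t=e^{-\varphi_t}-1$, we have $\dot f_t=s^{-2}(\varphi_t+e^{-\varphi_t}-1)\equiv-\partial_2H_t$. Finally $f_0\equiv f$, and both equations extend to $t=1$ by continuity. ∎
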